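# Induced Cardinality Beyond Determinants: Tight Bounds for Strongly Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The induced cardinality of a set is the expected size of a random sample conditioned to lie inside it. Gillenwater, Kulesza, Mariet and Vassilvitskii showed that it is monotone and fractionally subadditive for determinantal point processes (DPPs). We determine how much of this theory extends to strongly log-concave measures with matroid support, a class that contains DPPs and still admits efficient approximate counting.

In this class, adding items can lower the induced cardinality from $F$ to $(1+o(1))\sqrt{2F\ln F}$, and no further. The largest possible value of a union of two disjoint sets, each of value at most $m$, is $e^{\Theta(m)}$. With polynomially many weight queries, the optimal approximation ratio for choosing $k$ items is $\Theta(\sqrt{k/\log k})$. For explicit pairwise models on $n$ items, approximating the optimal value within $n^{1/2-\varepsilon}$ is NP-hard. The main tool is a Harnack inequality for coefficients of Lorentzian polynomials.

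## 1 Introduction

A recommender displays a set $S\subseteq[n]$, and the user engages with a subset $Y\subseteq S$ drawn with probability proportional to a weight $\mu(Y)$. Write $\mu_S$ for this distribution, and let

$$Z(S)=\sum_{Y\subseteq S}\mu(Y),\qquad f(S)=\mathbb E_{Y\sim\mu_S}|Y|.$$

Gillenwater et al. [2018] call $f$ the *induced cardinality*, and call its maximization under a size limit $k$ the MIC problem. Their weights are those of a DPP, $\mu(Y)=\det(L_Y)$. They prove that $f$ is monotone and fractionally subadditive and that MIC is NP-hard. They also bound the error of a submodular surrogate in terms of the spectrum of $L$.

A natural way to improve these results is to extend them to strongly log-concave measures [Gurvits, 2009], which Robinson et al. [2019] proposed as more flexible models of diversity. Call $Y$ *feasible* if $\mu(Y)>0$. As in the closure theorems of Robinson et al., we always assume that the feasible sets are the independent sets of a matroid. Let

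$$g(z)=\sum_Y\mu(Y)\prod_{i\in Y}z_i .$$

Then $\mu$ is *strongly log-concave* (SLC) if $g$ and all its nonzero partial derivatives are log-concave on the positive orthant. Every DPP of the form above is SLC.

We prove the following for SLC measures.

- **Monotonicity.** If $S\subseteq T$ and $f(S)\ge F$, then $f(T)\ge(1-o(1))\sqrt{2F\ln F}$ as $F\to\infty$. This is tight, including the constant (Theorem 1).
- **Subadditivity.** Disjoint sets of value at most $m$ can have a union of value $e^{\Omega(m)}$, and never more than $e^{O(m)}$ (Theorem 2).
- **NP-hardness.** The optimal value is NP-hard to approximate within $n^{1/2-\varepsilon}$, even for pairwise models given by a positive semi-definite matrix (Theorem 3).
- **Approximation.** Randomized local search has ratio $O(\sqrt{k/\log k})$ (Theorem 4). No algorithm with polynomially many weight queries has ratio $o(\sqrt{k/\log k})$. Under the randomized exponential time hypothesis, neither does any polynomial-time algorithm that is given a circuit for the weights (Theorem 5).

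The same local search has a constant ratio on DPPs, so MIC separates the two classes by a polynomial factor. Our examples give positive weight to every set. They are not DPPs, and we do not address the best constant for DPPs.

**Related work.** Liu et al. [2021] study MIC for DPPs in a stream. MIC is also a multi-purchase assortment problem with unit revenues. Vasilyev et al. [2025] study assortments under Ising models, and He et al. [2026] prove $n^{1-\varepsilon}$ hardness for general logit-based models, with no log-concavity restriction. We know of no earlier bounds on induced cardinality for SLC measures.

We rely on the Lorentzian polynomials of Brändén and Huh [2020] and the sampler of Anari et al. [2019]. Lorentzian polynomials built from pairwise interactions also appear in Guo et al. [2026], who credit Lee, Oh and Seo. Bounded ratios of Lorentzian coefficients are studied by Huang et al. [2025], Bathija et al. [2026] and Chen et al. [2026]. Our Lemma 3.1 estimates one such ratio in high degree. It is modeled on the Harnack inequality of Li and Yau [1986].

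## 2 Rates of a Log-Concave Measure

We begin with a test for strong log-concavity and two coefficient estimates. The first two lemmas restate known theory in the form that we need.

A homogeneous polynomial with nonnegative coefficients is *Lorentzian* if its support is M-convex and the Hessian of each quadratic partial derivative has at most one positive eigenvalue. For homogeneous polynomials this is equivalent to strong log-concavity. It is preserved by differentiation and by nonnegative linear substitutions [Brändén and Huh, 2020, Theorems 2.10, 2.25 and 2.30].

For feasible $U$, define a matrix indexed by the items $i\notin U$ with $U+i$ feasible:

$$M^U_{ii}=1,\qquad M^U_{ij}=1-\frac{\mu(U)\,\mu(U+i+j)}{\mu(U+i)\,\mu(U+j)}\quad(i\ne j).$$

We also use the scaled homogenization of Robinson et al. [2019]:

$$g^{(d)}(z_0,z)=\sum_Y\mu(Y)\frac{z_0^{\,d-|Y|}}{(d-|Y|)!}\prod_{i\in Y}z_i .$$

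**Lemma 2.1.** *The measure $\mu$ is SLC if and only if $M^U\succeq0$ for every feasible $U$. In that case $g^{(d)}$ is Lorentzian for all $d\ge n+2$.*

*Proof.* Let $R=\operatorname{diag}(\mu(U+i)/\mu(U))$ and $\partial^U=\prod_{i\in U}\partial_i$. Apart from zero rows and columns, the Hessian of $\ln\partial^Ug$ at the origin is $-RM^UR$. This gives necessity.

Conversely, suppose that every $M^U\succeq0$. The support of $g^{(d)}$ is the homogenized family of independent sets of a matroid, so it is M-convex. The nonzero quadratic derivatives have the form

$$\tfrac12\mu(U)z_0^2+z_0\sum_{i\notin U}\mu(U+i)z_i+\sum_{i<j,\ i,j\notin U}\mu(U+i+j)z_iz_j .$$

In the Hessian, the Schur complement of the entry $\mu(U)$ is $-\mu(U)RM^UR\preceq0$. Hence $g^{(d)}$ is Lorentzian. Finally, $d!\,d^{-d}g^{(d)}(d,z)\to g(z)$ coefficientwise, so $g$ and its derivatives inherit log-concavity. ∎

We apply the test in two ways. A *pairwise model* has weights

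$$\mu(Y)=\prod_{i\in Y}\lambda_i\prod_{\{i,j\}\subseteq Y}(1-M_{ij}),\tag{1}$$

where $\lambda_i>0$ and $M$ is symmetric, with unit diagonal and off-diagonal entries below $1$. Each $M^U$ is a principal submatrix of $M$, so the model is SLC exactly when $M\succeq0$.

Next, suppose that items have types and $\mu(Y)=W(y)$, where $y$ counts the items of each type and $W$ is positive on all nonnegative integer vectors. Define the *type matrix*

$$\widehat M_{uv}(y)=1-\frac{W(y)\,W(y+e_u+e_v)}{W(y+e_u)\,W(y+e_v)}.\tag{2}$$

We obtain $M^U$ by repeating or deleting rows and columns of $\widehat M(y)$ and raising the diagonal to $1$. It therefore suffices to check $\widehat M(y)\succeq0$ at every attainable $y$.

For a set $A$, write $\partial_A=\sum_{i\in A}\partial_i$.

**Lemma 2.2.** *Let $\mu$ be SLC, let $U$ be feasible, and let $A,B$ be any sets. Put $c(a,b)=\partial_A^a\partial_B^b\partial^Ug(0)$. If $c(a+1,b)$ and $c(a,b+1)$ are positive, then*

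$$\alpha=\frac{c(a+2,b)\,c(a,b)}{c(a+1,b)^2},\qquad \gamma=\frac{c(a+1,b+1)\,c(a,b)}{c(a+1,b)\,c(a,b+1)}$$

*satisfy $\alpha\le1-(1-\gamma)^2$. In particular, $\alpha\le1$, $\alpha\le2\gamma$ and $\gamma\le2$.*

*Proof.* Subsets of feasible sets are feasible, so $c(a,b)>0$. The polynomial $(\partial^Ug^{(n+2)})(z_0,\xi\mathbf 1_A+\eta\mathbf 1_B)$ is Lorentzian. Differentiate it $a$ times in $\xi$, $b$ times in $\eta$, and then in $z_0$ until it is quadratic. Taking a Schur complement as above gives

$$\begin{pmatrix}1-\alpha&1-\gamma\\1-\gamma&1-\beta\end{pmatrix}\succeq0,$$

where $\beta\ge0$ is the analogue of $\alpha$ for $B$. Thus $(1-\gamma)^2\le(1-\alpha)(1-\beta)\le1-\alpha$. ∎

Now fix a set $A$. For feasible $U$, which may intersect $A$, define

$$c_U(a)=\partial_A^a\partial^Ug(0)=a!\sum_{X\subseteq A\setminus U,\ |X|=a}\mu(U\cup X),\qquad r_U(a)=\frac{c_U(a+1)}{c_U(a)},$$

with $0/0=0$. We call the numbers $r_U(a)$ the *rates* of $A$. When $c_U(a)>0$, the rate is the $\mu$-weighted average of $\sum_{i\in A\setminus Y}\mu(Y+i)/\mu(Y)$ over the sets $Y=U\cup X$ above.

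Let $f(A\mid U)$ be the mean of the distribution on $a$ proportional to $c_U(a)/a!$. In particular, $f(A\mid\emptyset)=f(A)$.

**Lemma 2.3.** *For SLC $\mu$, the rates $r_U(a)$ are nonincreasing in $a$. With $\varphi=f(A\mid U)$, every integer $d\ge0$ satisfies*

$$r_U(d)\Big(1-\frac{\varphi}{d+1}\Big)\le\varphi\le d+r_U(d).$$

*In particular, if $\varphi\le m$ and $d\ge2m$, then $r_U(d)\le2m$.*

*Proof.* The first claim is the bound $\alpha\le1$ of Lemma 2.2, with $B=A$. Let $P$ be the distribution defining $\varphi$, so that $(a+1)P(a+1)=r_U(a)P(a)$. Then

$$\varphi=\sum_a r_U(a)P(a)\ge r_U(d)\sum_{a\le d}P(a),$$

and Markov's inequality gives the lower bound. For the upper bound, the values $a\le d$ contribute at most $d$ to the mean. The others contribute $\sum_{a\ge d}r_U(a)P(a)\le r_U(d)$. ∎

We will also use the following identity, obtained by pairing $Y$ with $Y+i$. For $i\in S$ and $Y\sim\mu_S$,

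$$\Pr(i\in Y)=\mathbb E\Big[\mathbf 1(i\notin Y)\frac{\mu(Y+i)}{\mu(Y)}\Big].\tag{3}$$

## 3 Non-Monotonicity of Induced Cardinality

For DPPs, monotonicity comes from eigenvalue interlacing. Our substitute limits how much a set $U$ can depress the rates. By Lemma 2.2, an item can depress a rate only where the rates are already falling, and the next lemma adds up this effect.

Set $w_0=10$, and let $w_u$ be the positive root of $w_u^2-w_u=w_{u-1}^2$. The increments $w_u-w_{u-1}$ exceed $1/2$ and tend to $1/2$, so $w_u=(\frac12+o(1))u$.

**Lemma 3.1 (Harnack inequality).** *Let $\mu$ be SLC, let $U$ be feasible, and let $V\subseteq U$ with $|U\setminus V|=u$. For any set $A$ and integers $a\ge0$ and $D\ge1$, the rates of $A$ satisfy*

$$r_V(a+5u+D)\le e^{w_u^2/D}\,r_U(a).$$

*Proof.* We use induction on $u$, and for fixed $u$, on $D$. The case $u=0$ holds because the rates are nonincreasing.

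Let $u\ge1$ and $D\ge0$. We prove the claim for $D+1$. Choose $i\in U\setminus V$ and abbreviate

$$w=w_u,\quad \rho=r_U(a),\quad d=a+5u+D,$$
$$R=r_V(d),\quad R'=r_V(d+1),\quad R_i=r_{V+i}(d).$$

Suppose for a contradiction that $R'>\rho e^{w^2/(D+1)}$.

Since $R'>0$, some $V\cup X$ is feasible with $X\subseteq A\setminus V$ and $|X|=d+2$. Augmenting $V+i$ from this set shows that $c_{V+i}(d+1)>0$. Lemma 2.2 therefore applies to $V$, $A$ and $B=\{i\}$ at $(d,0)$, with $\alpha=R'/R$ and $\gamma=R_i/R$.

The hypothesis for $u-1$ gives $R_i\le\rho e^{(w^2-w)/(D+5)}<e^{-\theta}R'$, where

$$\theta=\frac{w^2}{D+1}-\frac{w^2-w}{D+5}=\frac{w(D+1+4w)}{(D+1)(D+5)}.$$

- **If $D<2w$:** Since $w\ge10$,
$$\theta>\frac{4w^2}{(2w+1)(2w+5)}\ge\frac{400}{525}>\ln2 .$$
Hence $R'>2R_i$, which contradicts $\alpha\le2\gamma$.

- **If $D\ge2w$:** Here $4w(D-w)\ge2wD\ge(D+1)(w+5)$, which rearranges to $\theta\ge w/(D-w)$. Also $\gamma\le R_i/R'<e^{-\theta}$. Therefore
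$$1-\gamma\ge1-e^{-\theta}\ge\frac{\theta}{1+\theta}\ge\frac wD .$$
It follows that
$$\begin{aligned}R'&\le(1-w^2/D^2)\,R&&\text{(Lemma 2.2)}\\&\le\rho\exp(w^2/D-w^2/D^2)&&\text{(hypothesis for }D)\\&\le\rho\exp(w^2/(D+1)),\end{aligned}$$
which is again a contradiction. ∎

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ there is an $F_0$ with the following property. Let $\mu$ be SLC, let $F=f(A)\ge F_0$, and let $U$ be feasible with $|U|\le(1-\varepsilon)\sqrt{2F\ln F}$. Then the rates of $A$ satisfy*

$$r_U(a)\ge F^{(1+\varepsilon)/2}\qquad\text{for all }a\le F^{2/3}.$$

*Proof.* Put $u=|U|$ and $d=\lfloor F-F/\ln F\rfloor$. Lemma 2.3 gives $r_\emptyset(d)\ge F/\ln F$. Apply Lemma 3.1 with $V=\emptyset$ and $D=d-a-5u=(1-o(1))F$. Since $w_u^2/D\le(\frac12(1-\varepsilon)^2+o(1))\ln F$, we obtain

$$r_U(a)\ge F^{\,1-(1-\varepsilon)^2/2-o(1)}.$$

The error terms depend only on $F$ and $\varepsilon$, and $1-(1-\varepsilon)^2/2>(1+\varepsilon)/2$. ∎

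These estimates identify the worst possible loss from adding items.

**Theorem 1.** *The infimum of $f(T)$ over all SLC measures and all $S\subseteq T$ with $f(S)\ge F$ is*

$$(1+o(1))\sqrt{2F\ln F}\qquad\text{as }F\to\infty .$$

*Pairwise models on $O(F)$ items with all $M_{ij}\ge0$ attain this asymptotic value.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $F$ be large.

- **Lower bound.** The bound increases with $F$, so we may assume $f(S)=F$. Suppose that $m=f(T)\le(1-\varepsilon)\sqrt{2F\ln F}$. Draw $Y\sim\mu_T$ and set $U=Y\setminus S$. Then $m=\mathbb E[|U|+f(S\mid U)]$, so some feasible $U$ has both $|U|\le m$ and $f(S\mid U)\le m$. Lemmas 3.2 and 2.3, applied to the rates of $S$, give
$$F^{(1+\varepsilon)/2}\le r_U(\lceil2m\rceil)\le2m .$$
This is false for large $F$.

- **Matching example.** Set
$$d=\Big\lceil F+\frac F{\ln F}\Big\rceil,\qquad \theta=\sqrt{\frac{\ln F}{2F}},\qquad \lambda=\frac{\ln F}{(1-\theta^2)^d}=F^{1/2+o(1)}.$$
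Take disjoint sets $S$ and $U$ of sizes $2d$ and $u=\lceil(1+2\varepsilon)\sqrt{2F\ln F}\rceil$, and let $T=S\cup U$. On $S$ put $\lambda_i=\lambda$ and $t_i=\theta$. On $U$ put $\lambda_i=\Lambda$ and $t_i=1/(1+\varepsilon)$. Use (1) with $M_{ij}=t_it_j$ for $i\ne j$. This model is SLC, because $M=tt^\top+\operatorname{diag}(1-t_i^2)$.

  The rates of $S$ satisfy $r_\emptyset(d)=d\lambda(1-\theta^2)^d=d\ln F$. By Lemma 2.3,
$$\frac1{f(S)}\le\frac1{d\ln F}+\frac1{d+1}\le\frac1F .$$
As $\Lambda\to\infty$, the value $f(T)$ tends to $u+f(S\mid U)$. Since $\theta u\ge(1+2\varepsilon)\ln F$,
$$f(S\mid U)\le r_U(0)=2d\lambda\Big(1-\frac\theta{1+\varepsilon}\Big)^u\le F^{\frac32-\frac{1+2\varepsilon}{1+\varepsilon}+o(1)}=o(\sqrt F).$$

As $\varepsilon$ was arbitrary, the two bounds match. ∎

The example is purely repulsive. On sets of size at most two, its weights even coincide with those of the DPP with $L_{ii}=\lambda_i$ and $L_{ij}=\sqrt{\lambda_i\lambda_jt_it_j}$.

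## 4 Non-Subadditivity of Induced Cardinality

Fractional subadditivity implies $f(A\cup B)\le f(A)+f(B)$. For SLC measures, two groups of items can reinforce each other, and this inequality fails exponentially.

**Theorem 2.** *Let $m$ and $\kappa$ be positive integers.*

*(a) If $\mu$ is SLC and $A,B$ are disjoint with $f(A),f(B)\le m$, then $f(A\cup B)\le4m+8m\,4^m$.*

*(b) Some SLC measure has disjoint sets $A,B$, each of size $h=\lfloor(4/3)^\kappa\rfloor$, with $f(A),f(B)\le4\kappa+6$ and $f(A\cup B)\ge2h/3$.*

*Proof.* (a) Let $c(a,b)=\partial_A^a\partial_B^bg(0)$. For $a\ge2m$, Lemma 2.3 gives $c(a+1,0)\le2m\,c(a,0)$. Applying the bound $\gamma\le2$ of Lemma 2.2 a total of $b$ times gives

$$c(a+1,b)\le2m\,2^b\,c(a,b)\qquad(a\ge2m).\tag{4}$$

If the left side is zero this is trivial. Otherwise every coefficient used along the way is positive.

Now let $C(d)=\partial_{A\cup B}^dg(0)=\sum_{a+b=d}\binom da c(a,b)$. Consider a term of $C(4m+1)$ with $a\ge2m+1$. It has $b\le2m$ and $\binom{4m+1}a\le2\binom{4m}{a-1}$. By (4), these terms sum to at most $4m\,4^mC(4m)$. The remaining terms have $b\ge2m+1$ and obey the same bound by symmetry. Thus the rates of $A\cup B$ satisfy $r_\emptyset(4m)\le8m\,4^m$, and Lemma 2.3 gives the claim.

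(b) Give a set with $a$ items of $A$ and $b$ items of $B$ the weight

$$W(a,b)=\left(\frac{(a+b+2\kappa+3)!}{2^{a+b}\,a!\,b!}\right)^{\kappa}.$$

Write $x=a+2$, $y=b+2$ and $\sigma=x+y+2\kappa$. Then

$$\frac{W(a+1,b)}{W(a,b)}=\Big(\frac{\sigma}{2(a+1)}\Big)^\kappa .\tag{5}$$

We first check the type matrix (2). Using $(1-t)^\kappa\le1/(1+\kappa t)$ with $t=(\sigma-x)/(\sigma x)\le1/x$, we get

$$\widehat M_{AA}=1-\Big(1-\frac{\sigma+1-x}{\sigma x}\Big)^\kappa\ge\frac{\kappa t}{1+\kappa t}\ge\frac{\kappa(y+2\kappa)}{\sigma(x+\kappa)}.$$

The symmetric bound holds for $\widehat M_{BB}$. Also,

$$|\widehat M_{AB}|=(1+1/\sigma)^\kappa-1\le\frac\kappa{\sigma-\kappa}.$$

Both $x+\kappa$ and $y+\kappa$ are at most $\sigma-\kappa$, so

$$\widehat M_{AA}\widehat M_{BB}\ge\frac{\kappa^2}{\sigma^2}\Big(1+\frac\kappa{x+\kappa}\Big)\Big(1+\frac\kappa{y+\kappa}\Big)\ge\frac{\kappa^2}{(\sigma-\kappa)^2}\ge\widehat M_{AB}^2 .$$

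Hence the measure is SLC.

At $(a,b)=(4\kappa+5,0)$, the ratio (5) equals $(3/4)^\kappa\le1/h$. The rate of $A$ at $4\kappa+5$ is therefore at most $1$, and Lemma 2.3 gives $f(A)\le4\kappa+6$. The same holds for $B$.

Finally, (5) is at least $1$ whenever $a\le b$. So for every $Y$, the less represented group has at least $h-|Y|/2$ missing items $i$, each with $\mu(Y+i)\ge\mu(Y)$. Summing (3) over $A\cup B$ gives $f(A\cup B)\ge h-f(A\cup B)/2$. ∎

In this example, each half of an $n$-item catalog has value $O(\log n)$, while the whole catalog has value at least $n/3$.

## 5 NP-Hardness of Approximation

The reduction uses the gap form of the theorem of Zuckerman [2007]. For each $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with a stable set of size at least $N^{1-\delta}$ from those whose stable sets all have size at most $N^\delta$. We amplify this gap by the usual device of taking tuples of vertices.

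**Theorem 3.** *For every $\varepsilon>0$, approximating the optimal value of MIC within $n^{1/2-\varepsilon}$ is NP-hard for pairwise SLC models given by rational $\lambda$ and $M\succeq0$.*

*Proof.* Fix an integer $t\ge\max(8,4/\varepsilon)$ and take $\delta=1/t$. Given a graph on $[N]$, with $N$ large, set

$$q=N^t,\qquad h=\lceil4t\sqrt{qN}\rceil,\qquad \zeta=1+1/h,\qquad b=h\lceil\log_2q\rceil .$$

Note that $\zeta^b\ge q$. Create $b$ *control* items for each vertex and one *bulk* item for each tuple $p\in[N]^t$. Since $Nb=O(N^{(t+3)/2}\log N)$, there are $n\le2q$ items.

For a set $Y$, let $y_v$ count its controls for vertex $v$, and let $\sigma_v=y_v-\sum_{u\sim v}y_u$. Define

$$\mu(Y)=\prod_v4^{by_v}2^{-\binom{y_v}2}\ \prod_{\text{bulk }p\in Y}\zeta^{\sum_{j=1}^t(\sigma_{p_j}-b)} .$$

This has the form (1), with parameters of polynomial bit length. The entry of $M$ between two controls for the same vertex is $1/2$. Between a bulk item $p$ and a control for $v$, it is $C_{pv}=1-\zeta^{a_{pv}}$ for an integer $a_{pv}$ with $|a_{pv}|\le t$. All other off-diagonal entries vanish.

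We have $|C_{pv}|\le2t/h$, so the $q\times N$ matrix $C$ has norm at most $(2t/h)\sqrt{qN}\le1/2$. Given a vector $x$, let $\eta$ be its bulk part, and let $\xi_v$ be the sum of its entries on the controls for $v$. Then

$$x^\top Mx\ge\tfrac12\|\xi\|^2+\|\eta\|^2-\|\xi\|\|\eta\|\ge0,$$

so $\mu$ is SLC. Set $s=\lceil N^{1-1/t}\rceil$ and $k=sb+s^t$.

- **If there is a stable set $I$ of size $s$, then the optimum is at least $N^{t-1}/4$.** Display the controls for $I$ and the bulk items in $I^t$. On subsets of this display, $\sigma_v=y_v$ for $v\in I$. Adding a missing control therefore multiplies the weight by at least $2^b$. All displayed controls are thus chosen with probability at least $1-Nb\,2^{-b}\ge1/2$. Given this event, each displayed bulk item is chosen with probability $1/2$.

- **If all stable sets have size at most $N^{1/t}$, then the optimum is at most $N^{t/2+2}$.** Fix any display and condition on the chosen controls. The vertices with $\sigma_v>0$ form a stable set, since adjacent ones would satisfy $y_u>y_v>y_u$. At most $N$ tuples use only these vertices. Since every $\sigma_v\le b$, each other bulk item is chosen with probability at most $\zeta^{-b}\le1/q$. The value is at most $Nb+N+1\le N^{t/2+2}$.

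The gap is at least $N^{t/2-3}/4$, which exceeds $n^{1/2-\varepsilon}$ for large $N$. ∎

## 6 Proof of the Local Search Bound

The algorithm has an oracle for the rational weights $\mu(Y)$. From here on, "polynomial" means polynomial in $n$ and the bit length of the weights. We first record how to evaluate a set.

**Lemma 6.1.** *For SLC $\mu$, both $Z(S)$ and $f(S)$ can be estimated within a factor $1\pm\eta$, with failure probability $\delta$, in time that is polynomial also in $1/\eta$ and $\log(1/\delta)$.*

*Proof.* Let $Z_j(S)$ be the total weight of the $j$-subsets of $S$. Their generating polynomial is obtained from $g^{(n+2)}$ by differentiating in $z_0$ and setting variables to zero, so it is Lorentzian.

By Anari et al. [2019, Theorem 1.1], the down-up walk for a $j$-homogeneous strongly log-concave distribution $\pi$, started at $Y_0$, is within total variation distance $\eta$ of $\pi$ after $j\ln(1/(\eta\pi(Y_0)))$ steps. The matroid greedy algorithm finds a starting set if one exists. Conditioning on the presence of an item preserves this class of distributions. The reduction from counting to sampling [Jerrum et al., 1986] therefore estimates each $Z_j(S)$.

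Finally, $Z(S)=\sum_jZ_j(S)$ and $f(S)=\sum_jjZ_j(S)/Z(S)$. ∎

**Algorithm.** Start with the $k$ items of largest singleton weight. Estimate values of $Z$ within $1\pm1/(30k)$. While some exchange of one item multiplies the estimate by more than $1+1/(2k)$, make that exchange.

If all estimates are accurate, each step multiplies $Z$ by at least $1+1/(3k)$, so there are polynomially many steps. The final set $S$ then satisfies

$$Z(S-i+o)\le(1+1/k)\,Z(S)\qquad\text{for all }i\in S,\ o\notin S-i.\tag{6}$$

**Theorem 4.** *Let $\mu$ be SLC and let $F=\max_{|O|\le k}f(O)$. With high probability, the algorithm returns in polynomial time a $k$-set $S$ with*

$$f(S)\ge\frac F{1+F}\qquad\text{and}\qquad f(S)\ge(1-o(1))\sqrt{2F\ln F}\quad\text{as }F\to\infty .$$

*Its approximation ratio is at most $(1+o(1))\sqrt{k/(2\ln k)}$ as $k\to\infty$.*

*Proof.* Let $O$ be optimal, and take all rates with respect to $O$. The search only increases $Z$, so the choice of starting set and Lemma 2.3 give

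$$Z(S)\ge\mu(\emptyset)(1+r_\emptyset(0))\ge\mu(\emptyset)(1+F).$$

Hence $f(S)\ge1-\mu(\emptyset)/Z(S)\ge F/(1+F)$.

For the second bound, let $m=f(S)$. Choose $i\in S$ whose inclusion probability $p$ is at most $m/k$. Set $S'=S-i$ and draw $U\sim\mu_{S'}$. Then $Z(S')=(1-p)Z(S)$ and $\mathbb E|U|\le m/(1-p)$. We have

$$\begin{aligned}\mathbb E\,r_U(0)&=\sum_{o\in O\cap S'}\Pr(o\in U)+\sum_{o\in O\setminus S'}\Big(\frac{Z(S'+o)}{Z(S')}-1\Big)&&\text{(by (3))}\\&\le\frac m{1-p}+k\cdot\frac{1/k+p}{1-p}&&\text{(by (6))}\\&\le\frac{2m+1}{1-p}.\end{aligned}$$

Fix $\varepsilon\in(0,1/3)$ and suppose that $m\le(1-3\varepsilon)\sqrt{2F\ln F}$. Since $F\le k$, we have $p\le m/F=o(1)$, and so $\mathbb E\,r_U(0)=O(\sqrt{F\ln F})$.

On the other hand, for large $F$, Markov's inequality gives $|U|\le(1-\varepsilon)\sqrt{2F\ln F}$ with probability at least $\varepsilon$. Lemma 3.2 then gives $\mathbb E\,r_U(0)\ge\varepsilon F^{(1+\varepsilon)/2}$. This is a contradiction once $F$ is large enough in terms of $\varepsilon$.

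The ratio follows from the first bound for bounded $F$, and from the second bound and $F\le k$ for large $F$. ∎

For comparison, the usual local search argument gives a constant ratio when $\mu$ is a DPP. In that case $f$ is monotone, and inclusion probabilities can only fall as the display grows [Gillenwater et al., 2018, supplement, Theorem 2 and Lemma 2.2]. By (6),

$$F\le f(S'\cup O)\le f(S')+\sum_{o\in O\setminus S'}\Big(1-\frac{Z(S')}{Z(S'+o)}\Big)\le2m+1 .$$

Together with $m\ge F/(1+F)$, this gives $m\ge F/4$.

## 7 Optimality of the Local Search Bound

To match Theorem 4 up to a constant factor, we hide a small set in the weights, as in value-oracle lower bounds such as that of Feige et al. [2011]. The difficulty is to preserve strong log-concavity while only $O(\sqrt{k\log k})$ control items switch on $\Omega(k)$ bulk items.

Let $\mathcal K$ be any family of $s$-subsets of $[N]$, where $1\le s\le N$. Let $q=2^\ell$ be the least power of two with $q\ge N^3$, and set

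$$b=\lceil320\sqrt{q\ell}\,\rceil,\qquad J=\frac\ell{2q},\qquad \zeta=(1+b^{-4})^{2\ell}.$$

For $N$ above an absolute constant, we have $N\le b^2/4$ and $Nb\le\min(q,2^{b-1})$.

Create $b$ controls for each $v\in[N]$, and $q$ interchangeable bulk items. Then $n=q+Nb\le2q$. Set $k=q+sb$. Writing $x_+=\max(x,0)$, define

$$\Phi(y)=\sum_{K\in\mathcal K}\big(b^2-4\|y-b\mathbf 1_K\|_2^2\big)_+^2 .$$

A set with control counts $y$ and with $a$ bulk items receives the weight

$$W(y,a)=2^{(s+2)b|y|-\binom{|y|}2-\sum_v\binom{y_v}2}\ \Big(\frac{\zeta^{\Phi(y)}}q\Big)^a(1-J)^{\binom a2},\tag{7}$$

where $|y|=\sum_vy_v$.

The term of $K$ in $\Phi(y)$ is nonzero only if $K=\{v:y_v>b/2\}$. Hence a weight can be computed with at most one membership test in $\mathcal K$. The time needed and the bit length are polynomial in $N$, with exponents that do not depend on $s$.

**Lemma 7.1.** *The weights (7) are SLC.*

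*Proof.* Fix $(y,a)$ with $a\le q$. Let $H=(\ln\zeta)\Phi$, and let $\Delta_u$ denote the forward difference in $y_u$. With $*$ denoting the bulk type, the type matrix is

$$\widehat M_{**}=J,\qquad \widehat M_{*u}=1-e^{\Delta_uH},\qquad \widehat M_{uv}=1-2^{-1-\mathbf 1(u=v)}e^{a\Delta_u\Delta_vH}.$$

These entries involve only points within distance $2$ of $y$. A set $K$ can affect them only if $\|y-b\mathbf 1_K\|<b/2+2\le0.7b$. Distinct centers $b\mathbf 1_K$ are at least $\sqrt2\,b$ apart, so at most one $K$ does. If none does, $\widehat M$ is block diagonal with blocks $J$ and $\frac12\mathbf 1\mathbf 1^\top+\frac14I$, and we are done.

Otherwise $H=G(\|\cdot-b\mathbf 1_K\|^2)$ at all these points, where $G(x)=(\ln\zeta)(b^2-4x)_+^2$. Since $\ln\zeta\le2\ell/b^4$, the derivative $G'$ is $64\ell/b^4$-Lipschitz, and $|G'|\le20\ell/b^2$ on $[-2,\infty)$.

Put $\delta=2(y-b\mathbf 1_K)+\mathbf 1$, so that $\|\delta\|\le1.4b+\sqrt N\le2b$. Adding $e_u$ to $y$ changes the squared distance by $\delta_u$. Adding $e_u+e_v$ changes it by $\delta_u+\delta_v+2\cdot\mathbf 1(u=v)$. Therefore

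$$|\Delta_uH|\le\frac{20\ell}{b^2}|\delta_u|,\qquad |\Delta_u\Delta_vH|\le E_{uv}:=\frac{64\ell}{b^4}|\delta_u\delta_v|+\frac{40\ell}{b^2}\mathbf 1(u=v).$$

The nonnegative matrix $E$ has operator norm at most $296\ell/b^2\le1/(8q)$. In particular $|a\Delta_u\Delta_vH|\le1/8$. Also $|\Delta_uH|\le40\ell/b\le1$.

Now use $|e^x-1|\le2|x|$ for $|x|\le1$. The control block of $\widehat M$ differs from $\frac12\mathbf 1\mathbf 1^\top+\frac14I$ by a matrix whose entries are bounded in absolute value by those of $qE$. That difference has norm at most $1/8$, so the control block is at least $I/8$. Moreover,

$$\sum_u\widehat M_{*u}^2\le\frac{6400\,\ell^2}{b^2}\le\frac\ell{16q}=\frac J8 .$$

The Schur complement of the control block is thus nonnegative, and $\widehat M\succeq0$. ∎

**Lemma 7.2.** *If $\mathcal K\ne\emptyset$, some $k$-set has value at least $q/4$. If $\mathcal K=\emptyset$, every set has value at most $(s+4)b$.*

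*Proof.*

- **If $K\in\mathcal K$:** Display all bulk items and the controls for $K$. On subsets of this display, only the term of $K$ in $\Phi$ can be nonzero, and it does not decrease when a control is added. Adding a missing control for $v$ therefore multiplies the weight by at least $2^{(s+2)b-|y|-y_v}\ge2^b$. So all displayed controls are chosen with probability at least $1-Nb\,2^{-b}\ge1/2$.

  On this event $\Phi=b^4$, and $\zeta^\Phi\ge2^{2\ell}=q^2$. Also $(1-J)^a\ge4^{-Jq}=1/q$. Adding a bulk item then never lowers the weight, so each has conditional probability at least $1/2$.

- **If $\mathcal K=\emptyset$:** The weight factors into a control part and a bulk part, so their values add. The bulk part of any display has $r_\emptyset(0)\le1$. Adding a control to a set of $(s+3)b$ controls multiplies the weight by at most $2^{-b}$. The control part therefore has $r_\emptyset((s+3)b)\le Nb\,2^{-b}\le1$. By Lemma 2.3, the total value is at most $(s+3)b+2$. ∎

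The two lemmas give the matching lower bound.

**Theorem 5.** *No randomized algorithm that makes polynomially many weight queries approximates MIC on all SLC measures within $o(\sqrt{k/\log k})$ with probability $2/3$. If the weights are given by a Boolean circuit, no randomized polynomial-time algorithm does so, unless the randomized exponential time hypothesis fails. Both statements hold with $k\ge n/2$, whether the algorithm returns a set or only a value.*

*Proof.* The gap in Lemma 7.2 is

$$\frac q{4(s+4)b}=\Omega\Big(\frac1s\sqrt{\frac k{\log k}}\Big),$$

with an absolute implied constant. Suppose an algorithm has ratio $o(\sqrt{k/\log k})$. If it returns a set, estimate the value of that set using Lemma 6.1. For each fixed $s$ and all sufficiently large $N$, this decides whether $\mathcal K$ is empty, with error probability at most $0.35$. The cost is at most $N^C$, where $C$ does not depend on $s$.

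- **Queries.** Take $s>C$, and compare $\mathcal K=\emptyset$ with $\mathcal K=\{K\}$ for a uniformly random $K$. Fix the random bits and consider the run on the empty family. Each answer would change for at most one choice of $K$. The two runs therefore agree except with probability $N^C/\binom Ns=o(1)$. This contradicts the error bound.

- **Circuits.** Let $\mathcal K$ be the family of $s$-cliques of an $N$-vertex graph. A circuit for (7) can be built in time polynomial in $N$, with an exponent independent of $s$. We can thus detect $s$-cliques in randomized time $O(N^{C'})$ for every fixed $s$, with a single constant $C'$.

  This contradicts the hypothesis in the standard way [cf. Chen et al., 2006]. To 3-color an $m$-vertex graph, split its vertices into $s$ nearly equal groups. Create one node for each proper coloring of a group, and join compatible colorings of different groups. An $s$-clique among these at most $s\,3^{\lceil m/s\rceil}$ nodes is a proper coloring. Taking $s$ large solves 3-coloring in time $O(2^{\varepsilon m})$ for every $\varepsilon>0$, which the hypothesis excludes [Impagliazzo et al., 2001]. ∎
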